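# PORTFOLIO CHOICE WITH MANY CRASHES: A TWO-THIRDS LAW

Claude

*Autonomous unpublished manuscript*

A power utility investor trades $n$ assets with positively equicorrelated Brownian risk and $m$ sources of downward jumps. Jump sizes and each asset's expected jump loss are bounded, and expected returns form an i.i.d. Gaussian cross-section drawn independently of the jumps. For large $n$ and every $m$, we determine up to constant factors the smallest mean certainty equivalent that a jump structure can impose. The orthogonal decomposition of Aït-Sahalia, Cacho-Diaz and Hurd attains this worst-case value to first order when $n-m\gg(n\log n)^{2/3}$. At $m=n$ it guarantees no gain, whereas the true value is asymptotic to an explicit multiple of $(n\log n)^{2/3}$. At $m=2n$ the order is $n^{2/3}$. With exponential utility, the worst case over any number of sources is asymptotic to an explicit multiple of $n^{2/3}$.

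**1. Introduction.** A large cross-section of assets is valuable because differences in expected returns can be collected by long-short positions whose risks average out. Crashes interfere with this trade. An investor with power utility must remain solvent after every crash that can occur, however unlikely, so each new kind of crash constrains the positions he can take.

Aït-Sahalia, Cacho-Diaz and Hurd (2009), henceforth ACH, showed that a fixed number of jump sources does little harm in their factor model. The investor places his long-short positions in the subspace orthogonal to the jumps. If expected returns are sufficiently dispersed, his gain grows linearly in the number $n$ of assets, while his net position stays bounded. Each source can remove one dimension from that subspace, however, and with as many sources as assets nothing need be left. To our knowledge, later work has not determined what survives.[^1]

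[^1]: Liu, Longstaff and Pan (2003) stress that event risk acts like a portfolio constraint, and Das and Uppal (2004) measure the effect of systemic jumps on diversification. Nutz (2012) reduces the power utility problem in a general exponential Lévy model to a concave program. Aït-Sahalia and Hurd (2016) study $m\le n$ mutually exciting sources of downward jumps. The link between dispersed expected returns and unbounded mean-variance gains belongs to arbitrage pricing theory [Chamberlain and Rothschild (1983)]. On the empirical side, Li, Todorov and Tauchen (2019) develop tests for an exact factor structure at jump times, and Jacod, Lin and Todorov (2022) find systematic jumps that observable factors do not span.

We answer this question for the one-factor covariance matrix of ACH. The $m$ sources are bounded downward jumps, or crashes, with bounded expected loss per asset and otherwise arbitrary loadings. Expected returns are i.i.d. Gaussian across assets and independent of the loadings. The worst mean certainty equivalent has order $n-m$ while $m$ is well below $n$. It has order $(n\log n)^{2/3}$ at $m=n$ and $n^{2/3}$ at $m=2n$, and it then declines only logarithmically in $m$. We find the order for all $m$, and the exact constant in two broad ranges. In the worst markets with $m=n$, the optimal net position is short and of order $(n\log n)^{1/3}$, whatever the fixed equity premium.

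The exponent has a simple informal explanation. Take long-short positions of size $\theta$ and sell an amount $c$ of the equally weighted index. A crash that hits $s$ assets costs about $\theta\sqrt s$ on the first trade and earns $cs/n$ on the second. Solvency for every $s$ allows $\theta\approx\sqrt{c/n}$. The gain is then about $\sqrt{cn}$, while the index position has a variance cost of about $c^2$. These balance at $c\approx n^{1/3}$. Most of the work lies in making all the constraints hold at once, and in building markets in which no other trade does better.

For $m$ close to $n$, we construct the portfolio by a diffusion whose covariance is given by a regularized Dikin ellipsoid. These ellipsoids were used for sampling by Kannan and Narayanan (2012). For large $m$, we use the walk of Lovett and Meka (2015). The factor $\log(m/n)$ that appears there is familiar from volume estimates for polytopes [Carl and Pajor (1988), Gluskin (1989), Ball and Pajor (1990)]. The matching markets come from classical orthogonal arrays and from $\varepsilon$-nets.

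Section 2 presents the model and the main results. Section 3 proves the lower bounds, and Sections 4 and 5 construct the markets that match them. Section 6 assembles the growth rate and describes the optimal portfolio. Section 7 treats exponential utility and jumps of both signs, and Section 8 concludes.

## 2. The portfolio selection model.

2.1. *Asset return dynamics.* There is a riskless asset with rate $r$, and there are $n$ risky assets with

$$
\frac{dS_{i,t}}{S_{i,t-}}=(r+R_i)\,dt+(\Sigma^{1/2}d\mathbf W_t)_i-\sum_{l=1}^m a_{i,l}\,dY_{l,t},
\qquad \Sigma=\sigma^2I+\kappa\mathbf 1\mathbf 1'. \tag{1}
$$

Here $\sigma,\kappa>0$, $\mathbf W$ is a standard Brownian motion, and $Y_l$ is an increasing pure jump Lévy process with Lévy measure $\lambda_l\nu_l$ on $(0,1]$. These processes are independent. Put $\bar\lambda_l=\lambda_l\int z\,\nu_l(dz)<\infty$ and $a_l=(a_{1,l},\dots,a_{n,l})'$. In the notation of ACH, $a_l=-\mathbf J_l$.

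ASSUMPTION 1 (*Crashes*). For fixed $b\in(0,1)$ and $\Lambda>0$, we have $a_l\in[0,b]^n$ for every $l$, and $\sum_l\bar\lambda_la_{i,l}\le\Lambda$ for every $i$.

We call such a family $(a_l,\lambda_l\nu_l)_{l\le m}$ a *crash structure*. The vector of expected excess returns is $\mu=R-\sum_l\bar\lambda_la_l$.

ASSUMPTION 2 (*Dispersion*). For fixed $\bar\mu\in\mathbb R$ and $\tau>0$, we have $\mu=\bar\mu\mathbf 1+\tau\xi$ with $\xi\sim N(0,I_n)$. The crash structure does not depend on $\xi$, and the investor knows both.

Thus the squared dispersion of expected returns has order $n$, as in Section 3.3 of ACH. Some independence between returns and loadings is needed. For example, if $\mu\in\{-1,1\}^n$ and a crash of size $b$ hits exactly the assets with $\mu_i=1$, then solvent weights $\omega$ satisfy $\omega'\mu\le2/b-\mathbf 1'\omega$, and the certainty equivalent stays bounded.

2.2. *Power utility.* Fix the relative risk aversion $\gamma>0$ and set

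$$
u(x)=\frac{(1+x)^{1-\gamma}-1}{1-\gamma},\qquad \varphi(x)=x-u(x),
$$

with $u(x)=\log(1+x)$ if $\gamma=1$. Define $\varphi(-1)$ as a limit, and put $\varphi=+\infty$ below $-1$. Then $\varphi$ is convex and nonnegative, and $\varphi(0)=0$. The optimal weights $\omega^*$ maximize

$$
G(\omega)=\omega'\mu-\frac\gamma2\,\omega'\Sigma\omega-\sum_l\lambda_l\int\varphi(-z\,a_l'\omega)\,\nu_l(dz). \tag{2}
$$

This is the function $-g$ of ACH, with the jump term summed over sources. See also Nutz (2012), Theorem 3.2. The maximizer exists and is unique, because $G$ is upper semicontinuous and strongly concave and $G(0)=0$.

The number $Q=\max G$ is the *certainty equivalent*: access to the risky assets is worth as much as raising the riskless rate from $r$ to $r+Q$. We study

$$
\Gamma(n,m)=\inf\mathbb E\,Q,
$$

where the expectation is over $\xi$ and the infimum is over crash structures with $m$ sources. Zero loadings are allowed, so $\Gamma$ is nonincreasing in $m$.

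2.3. *Large $n$ asymptotics.* We write $|\cdot|$ for the Euclidean norm or for cardinality. Constants, including those implicit in $\asymp$, may depend on $\gamma,\sigma,\kappa,\bar\mu,\tau,b,\Lambda$, but not on $n$, $m$ or the crash structure. Assumptions 1 and 2 are in force in the following statements.

THEOREM 1. *For all sufficiently large $n$ and all $m\ge1$,*

$$
\Gamma(n,m)\asymp
\begin{cases}
n-m+(n\log n)^{2/3}, & m\le n,\\[3pt]
\left(n\log\dfrac{2n}{m-n}\right)^{2/3}, & n<m\le2n,\\[8pt]
\left(\dfrac{n}{\log(m/n)}\right)^{2/3}+\log n, & m\ge2n.
\end{cases}
$$

To give the constants, define for $h>0$

$$
c(h)=\left(\frac{\tau^2nh}{\gamma^2\kappa^2b}\right)^{1/3},\qquad
\Phi(h)=\frac32\,\gamma\kappa\,c(h)^2. \tag{3}
$$

THEOREM 2. *Let $n\to\infty$, with $m$ depending on $n$.*

(a) *If $m\le n$, then, with $h=\frac23\log n$,*

$$
\Gamma(n,m)\sim\frac{\tau^2(n-m)}{2\gamma\sigma^2}+\Phi(h).
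$$

(b) *If $L=\log(m/n)\to\infty$ and $L=o(n/(\log n)^{3/2})$, then $\Gamma(n,m)\sim\Phi(h)$ with $h=1/(2L)$.*

THEOREM 3. *Suppose that $m=n$, or that $m$ is as in Theorem 2(b). Let $c=c(h)$, with $h$ as in Theorem 2. Along every sequence of crash structures with $\mathbb EQ\sim\Gamma(n,m)$,*

$$
\mathbb E(\mathbf 1'\omega^*+c)^2=o(c^2),\qquad \mathbb E|\omega^*|^2=o(c^2).
$$

In these markets the investor is short the index, and almost all of his Brownian variance comes from the common factor. In the one-sector economy of ACH, by contrast, the common factor contributes only a bounded amount.

## 3. Portfolios for an arbitrary crash structure.

3.1. *The decomposition.* Choose a subspace $V_0$ of dimension $(n-m-1)^+$ that is orthogonal to $\mathbf 1,a_1,\dots,a_m$. Let $V_1$ be its orthogonal complement in $\mathbf 1^\perp$, so that $\dim V_1=\min(m,n-1)$. Write $P_0$ and $P_1$ for the orthogonal projections onto these spaces. The ACH position in $V_0$ is $\omega_0=\tau P_0\xi/(\gamma\sigma^2)$, and it gives

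$$
\Gamma(n,m)\ge\Gamma_0:=\frac{\tau^2(n-m-1)^+}{2\gamma\sigma^2}. \tag{4}
$$

We add to it a position in $V_1$ and a short position in the index. The portfolio may depend on auxiliary randomness, since $Q\ge G(\omega)$ for every realization.

LEMMA 1. *Let $X$ be a square integrable random vector in $V_1$, defined jointly with $\xi$. Suppose that $\mathbb EX=0$ and $a_l'X\le|a_l|$ for all $l$. For $\theta>0$ and $\varepsilon\in(0,1)$, put*

$$
c=\frac{bn\theta^2}{4(1-\varepsilon)},\qquad \omega=\omega_0+\theta X-\frac cn\mathbf 1. \tag{5}
$$

*Then*

$$
\mathbb EG(\omega)\ge\Gamma_0+\tau\theta\,\mathbb E\xi'X-\frac{\gamma\sigma^2\theta^2}{2}\mathbb E|X|^2-\frac{\gamma\kappa c^2}{2}-C_\varepsilon\Big(c+\frac{c^2}n+n\theta\Big). \tag{6}
$$

*The term $n\theta$ can be omitted if $\mathbb E(y'X)^2\le|y|^2$ for all $y$.*

PROOF. The three parts of $\omega$ are orthogonal and $\mathbf 1'\omega=-c$. This accounts for the linear and quadratic terms of (2), so it remains to bound the jump term.

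Let $x_l=-a_l'\omega$. Its mean is $\bar x_l=c\,\mathbf 1'a_l/n\ge0$. Since $|a_l|^2\le b\,\mathbf 1'a_l$,

$$
-x_l\le\theta|a_l|-\frac{c|a_l|^2}{bn}\le\frac{bn\theta^2}{4c}=1-\varepsilon .
$$

Convexity gives $\varphi(zx)\le z\varphi(x)$ for $0<z\le1$. The expected jump term is therefore at most

$$
\sum_l\bar\lambda_l\big(\bar x_l-\mathbb Eu(x_l)\big).
$$

On $[\varepsilon-1,\infty)$, both $u'$ and $|u''|$ are bounded. As $x_l\ge-\theta|a_l|\ge-\theta\mathbf 1'a_l$, we have $u(x_l)\ge-C_\varepsilon\theta\mathbf 1'a_l$. Assumption 1 gives $\sum_l\bar\lambda_l\mathbf 1'a_l\le\Lambda n$, and (6) follows.

Under the extra hypothesis, expand $u$ at $\bar x_l$, where it is nonnegative. This gives $\mathbb Eu(x_l)\ge-C_\varepsilon\theta^2|a_l|^2\ge-C_\varepsilon\theta^2\mathbf 1'a_l$. So $n\theta$ is replaced by $n\theta^2=O(c)$. ∎

Put $v_l=P_1a_l/|a_l|$, or $v_l=0$ if $a_l=0$. We need a centered vector that satisfies $v_l'X\le1$ and is strongly correlated with the Gaussian vector $P_1\xi$. The next two lemmas supply one. In both, $v_1,\dots,v_m$ are arbitrary vectors of norm at most one in $\mathbb R^d$.

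3.2. *Few constraints.*

LEMMA 2. *Let $m=d+k$ with $k\ge0$. Let $M>1$, $\varepsilon\in(0,1)$ and $\beta=\sqrt{2(1-\varepsilon)\log M}$. There are random vectors $g\sim N(0,I_d)$ and $X$ such that $\mathbb EX=0$, $v_l'X<1$ for all $l$, and*

$$
\mathbb Eg'X\ge\beta\big[m(1-M^{-\varepsilon^3})-kM\big],\qquad
\mathbb E|X|^2\le\beta M\,\mathbb Eg'X<\infty .
$$

PROOF. On the open set where all the slacks $s_l(x)=1-v_l'x$ are positive, put

$$
H(x)=M^{-2}I+\sum_l\frac{v_lv_l'}{s_l(x)^2}.
$$

Let $Z$ be a standard Brownian motion in $\mathbb R^d$, and solve

$$
dX_t=\beta H(X_t)^{-1/2}dZ_t,\qquad X_0=0 .
$$

The coefficient is smooth, so a solution exists until it leaves every compact subset of the domain.

We have $H^{-1}\preceq M^2I$. Also $v_l'H^{-1}v_l\le s_l^2$, because $H\succeq v_lv_l'/s_l^2$. Hence $ds_l=s_l\,dN_l$ for a continuous local martingale $N_l$ with $d\langle N_l\rangle\le\beta^2dt$. At a finite exit time, $X$ and every $\log s_l=N_l-\langle N_l\rangle/2$ would have finite limits, which is impossible. So the solution is global, and $X$ is a square integrable martingale. For $t\le1$,

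$$
\mathbb Es_l=1,\qquad \mathbb Es_l^{1+\varepsilon}\le e^{\varepsilon(1+\varepsilon)\beta^2/2}=M^{\varepsilon-\varepsilon^3}. \tag{7}
$$

Take $g=Z_1$ and $X=X_1$. The Itô isometry gives

$$
\mathbb Eg'X=\beta\int_0^1\mathbb E\operatorname{tr}H^{-1/2}\,dt,\qquad
\mathbb E|X|^2=\beta^2\int_0^1\mathbb E\operatorname{tr}H^{-1}\,dt .
$$

The second assertion follows from $H^{-1}\preceq MH^{-1/2}$.

For the first, let $A$ be the $m\times d$ matrix with rows $v_l'/s_l$. Let $f(y)=(M^{-2}+y)^{-1/2}$, which is convex and decreasing on $[0,\infty)$. The eigenvalues of $AA'$ are those of $A'A$ together with $k$ zeros. Jensen's inequality, applied to each diagonal entry in the spectral decomposition of $AA'$, gives

$$
\operatorname{tr}H^{-1/2}=\operatorname{tr}f(AA')-kM\ge\sum_lf\big((AA')_{ll}\big)-kM\ge\sum_lf(s_l^{-2})-kM .
$$

Finally, $f(s^{-2})=s(1+s^2/M^2)^{-1/2}\ge s\,(1-(s/M)^\varepsilon)$. By (7), each summand has mean at least $1-M^{-\varepsilon^3}$. ∎

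REMARK. Take $M=(d/k)^{1-\varepsilon}$, where $1\le k=o(d)$, and let $\varepsilon\downarrow0$ slowly. The lemma shows that every polytope $\mathcal P$ with $d+k$ facets that contains the unit ball satisfies

$$
\mathbb E\max_{x\in\mathcal P}g'x\ge(1-o(1))\,d\sqrt{2\log(d/k)} .
$$

When $k$ divides $d$, a product of $k$ regular simplices attains this asymptotically. For $k=1$, the exact minimizer was found by Böröczky and Schneider (2007). We do not know an earlier source for general $k$.

3.3. *Many constraints.* The following is the walk of Lovett and Meka (2015), run in continuous time.

LEMMA 3. *For every $m$ and $\beta>0$, there are random vectors $g\sim N(0,I_d)$ and $X$ such that $\mathbb EX=0$, $v_l'X\le1$ for all $l$, and*

$$
\mathbb Eg'X\ge\beta\big(d-me^{-1/(2\beta^2)}\big),\qquad \mathbb E(y'X)^2\le\beta^2|y|^2\quad\text{for all }y .
$$

PROOF. Let $X_0=0$ and $dX_t=\beta\Pi_t\,dZ_t$. Here $\Pi_t$ projects onto the orthogonal complement of those $v_l$ for which $v_l'X$ has reached $1$. It changes at most $m$ times, and a constraint that becomes tight stays tight. By the exponential martingale inequality, a given constraint is tight by time $1$ with probability at most $e^{-1/(2\beta^2)}$. Thus $\mathbb E\operatorname{tr}\Pi_t\ge d-me^{-1/(2\beta^2)}$ for $t\le1$. Take $g=Z_1$ and $X=X_1$, and apply the Itô isometry. ∎

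3.4. *Lower bounds.*

PROPOSITION 1. *As $n\to\infty$, we have $\Gamma(n,m)\ge\Gamma_0+(1-o(1))\Phi(h)$ in each of the following cases:*

(i) *$m/n\to1$ and $h=2\log K$, where $K=\min\{n^{1/3},\ n/(1+(m-n)^+)\}$;*

(ii) *$L=\log(m/n)\to\infty$, $L=o(n)$ and $h=1/(2L)$.*

*Moreover, $\Gamma(n,m)\ge C^{-1}\log n$ for all large $n$ and all $m$.*

PROOF. Fix $\varepsilon\in(0,1)$. Let $c=c(h)$, define $\theta$ by (5), and put $\beta=(1-\varepsilon)\sqrt h$. In both cases $c\to\infty$, and (3) gives

$$
\tau\theta\beta n=2(1-\varepsilon)^{3/2}\gamma\kappa c^2. \tag{8}
$$

We apply the lemmas in $V_1$, whose dimension is $d\sim n$. We realize $\xi$ as $g$ plus an independent standard Gaussian vector in $V_1^\perp$, so that $\xi'X=g'X$.

In case (i), use Lemma 2 with $M=K^{1-\varepsilon}\to\infty$. Since $k\le1+(m-n)^+\le n/K$, we have $kM=o(n)$. Hence $\mathbb E\xi'X\ge(1-o(1))\beta n$. Next, $\theta\beta M=O(n^{-\varepsilon/3}h^{2/3})\to0$, so

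$$
\theta^2\mathbb E|X|^2=o(\theta\,\mathbb E\xi'X). \tag{9}
$$

Also $n\theta=O(c^2/\sqrt h)=o(c^2)$.

In case (ii), use Lemma 3. We have $me^{-1/(2\beta^2)}=ne^{L-L/(1-\varepsilon)^2}=o(n)$, so again $\mathbb E\xi'X\ge(1-o(1))\beta n$. Eventually $\beta\le1$. Then the term $n\theta$ can be omitted from (6), and $\theta^2\mathbb E|X|^2\le n\theta^2=O(c)$.

In both cases, (6) and (8) give, uniformly over crash structures,

$$
\mathbb EG(\omega)\ge\Gamma_0+\big(2(1-\varepsilon)^{3/2}-\tfrac12-o(1)\big)\gamma\kappa c^2. \tag{10}
$$

Now let $\varepsilon\downarrow0$.

For the last assertion, sell an amount $y>0$ of the asset with the smallest $\xi_i$. Since $\varphi(x)\le x$ for $x\ge0$, the mean of $G$ is at least

$$
y\big(\tau\,\mathbb E\max_i\xi_i-|\bar\mu|-\Lambda\big)-\tfrac12\gamma(\sigma^2+\kappa)y^2 .
$$

Take $y$ to be a small multiple of $\sqrt{\log n}$. ∎

This proves the lower bounds in Theorem 2. In part (a), use (4) when $n-m\ge n^{3/4}$, and case (i) otherwise.

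## 4. A multisector economy with about as many crashes as assets.

4.1. *Solvency.* Our examples are given by families of subsets $A$ of the assets. Each $A$ is a Poisson source with loading $b\mathbf 1_A$ and $\nu=\delta_1$, so that its members all lose the fraction $b$ of their value. Any positive intensities that satisfy Assumption 1 will do, however small. The sectors introduced below concern only the jumps, and $\Sigma$ remains as in (1).

Write $x=b\omega$ and $x(A)=\sum_{i\in A}x_i$. If $G(\omega)>-\infty$, then $x(A)\le1$ for every $A$ in the family. We call such an $x$ *solvent*.

LEMMA 4. *Suppose that numbers $D,\eta$ and a vector $e$, which may depend on $\xi$, satisfy $\xi'x\le D-\eta\mathbf 1'x+e'x$ for all solvent $x$. Then*

$$
Q\le\frac{\tau D}{b}+\frac{(\tau\eta-\bar\mu)^2}{2\gamma\kappa}+\frac{\tau^2|e|^2}{2\gamma\sigma^2}.
$$

PROOF. Since $\varphi\ge0$,

$$
G(\omega)\le\frac{\tau D}b+\Big[(\bar\mu-\tau\eta)\mathbf 1'\omega-\frac{\gamma\kappa}2(\mathbf 1'\omega)^2\Big]+\Big[\tau e'\omega-\frac{\gamma\sigma^2}2|\omega|^2\Big].
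$$

Maximize the two brackets separately. ∎

4.2. *Sector jumps.* A *$(q,s)$-sector* is a set $B$ of $qs$ assets, together with a system of partitions of one of two types. Both types are standard saturated orthogonal arrays [see Hedayat, Sloane and Stufken (1999)].

- *Type I.* Here $q$ is prime, $s=q^2$ and $B=\mathbb F_q^3$. Take the $q^2+q+1$ partitions into parallel planes.
- *Type II.* Here $2\le q\le s$ are powers of two and $B=\mathbb F_s\times\mathbb F_q$. Fix a surjective $\mathbb F_2$-linear map $T:\mathbb F_s\to\mathbb F_q$. For each $w\in\mathbb F_s$, partition $B$ by the value of $(i,j)\mapsto j+T(wi)$. For each nonzero $\mathbb F_2$-linear $\chi:\mathbb F_s\to\mathbb F_2$, also partition $B$ by the value of $\chi(i)$.

In each type, every partition $\mathcal C$ has $q_{\mathcal C}\le q$ parts of equal size, and $\sum_{\mathcal C}(q_{\mathcal C}-1)=|B|-1$. Any two partitions are independent under the uniform law on $B$. For Type II this holds because $j+T(wi)$ is uniform and independent of $i$, because $T((w-\tilde w)i)$ is uniform for $w\ne\tilde w$, and because distinct nonzero functionals $\chi$ are independent.

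The crashes of the sector are all the parts of all its partitions, together with $B$ itself. There are at most $|B|(1+2/q)$ of them. Write $\xi_B$ for $\xi$ with the coordinates outside $B$ set to zero, and put $\vartheta(q)=\sqrt{2\log q}+2$.

LEMMA 5. *For a $(q,s)$-sector $B$, there are functions $D_B,\eta_B$ of $\xi_B$ such that $\xi_B'x\le D_B-\eta_Bx(B)$ for all solvent $x$. The function $\eta_B$ is $\sqrt2$-Lipschitz, and*

$$
0\le\mathbb E\eta_B\le\vartheta(q)\sqrt s,\qquad \mathbb ED_B\le\vartheta(q)\,|B|/\sqrt s .
$$

PROOF. To each partition, associate the space of mean-zero functions on $B$ that are constant on its parts. These spaces are orthogonal by independence. By the dimension count, they span all mean-zero functions. Let $\bar\xi_A$ be the average of $\xi$ over $A$, and put $\zeta_A=\bar\xi_A-\bar\xi_B$. Then

$$
\xi_B=\bar\xi_B\mathbf 1_B+\sum_{\mathcal C}\sum_{A\in\mathcal C}\zeta_A\mathbf 1_A .
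$$

Let $\eta_{\mathcal C}=\max_{A\in\mathcal C}(-\zeta_A)$. Since $\sum_{A\in\mathcal C}\zeta_A=0$, we have $\eta_{\mathcal C}\ge0$, and solvency gives

$$
\sum_{A\in\mathcal C}\zeta_Ax(A)=\sum_{A\in\mathcal C}(\zeta_A+\eta_{\mathcal C})x(A)-\eta_{\mathcal C}x(B)\le\eta_{\mathcal C}\big(q_{\mathcal C}-x(B)\big).
$$

So we may take $D_B=\sum_{\mathcal C}q_{\mathcal C}\eta_{\mathcal C}$ and $\eta_B=\sum_{\mathcal C}\eta_{\mathcal C}-\bar\xi_B$.

Let $s_{\mathcal C}$ be the size of the parts of $\mathcal C$. Each $\zeta_A$ is a centered Gaussian variable of variance at most $1/s_{\mathcal C}$. Hence $\mathbb E\eta_{\mathcal C}\le\sqrt{2\log(q_{\mathcal C})/s_{\mathcal C}}$. Summing over the partitions of either type gives the bound on $\mathbb E\eta_B$, and $\mathbb ED_B\le q\,\mathbb E\eta_B$.

Finally, $\eta_{\mathcal C}$ is an $s_{\mathcal C}^{-1/2}$-Lipschitz function of the projection of $\xi$ onto the space of $\mathcal C$. By orthogonality and the Cauchy–Schwarz inequality, the squared Lipschitz constant of $\eta_B$ is at most $|B|^{-1}+\sum_{\mathcal C}s_{\mathcal C}^{-1}\le2$. ∎

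4.3. *Combining sectors.* Divide the assets into $J$ sectors, with parameters $q_B\le q$ and $s_B\le s$, and a residual set $F$. If $F$ is not empty, give it one crash, namely $F$ itself. In that case put $D_F=0$, $\eta_F=-\bar\xi_F$ and $e=\xi_F-\bar\xi_F\mathbf 1_F$. Otherwise put $e=0$.

Let $\eta$ be the largest $\eta_B$, with $F$ included. Because $x(B)\le1$,

$$
-\eta_Bx(B)\le(\eta-\eta_B)-\eta\,x(B).
$$

Thus Lemma 4 applies with $D=\sum_B(D_B+\eta-\eta_B)$, where $F$ is again included. Gaussian concentration and a union bound give

$$
(\mathbb E\eta^2)^{1/2}\le\bar\eta:=\vartheta(q)\sqrt s+C\sqrt{\log n}.
$$

Consequently,

$$
\mathbb EQ\le\frac\tau b\Big(\vartheta(q)\sum_{B\ne F}\frac{|B|}{\sqrt{s_B}}+(J+1)\bar\eta\Big)+\frac{(\tau\bar\eta+|\bar\mu|)^2}{2\gamma\kappa}+\frac{\tau^2|F|}{2\gamma\sigma^2}. \tag{11}
$$

For powers of two $2\le q\le s$, we define the *$(q,s)$-packing* of $N$ assets as follows. Form as many Type II $(q,s)$-sectors as possible. Then do the same with the parameters $(q,s/2),\dots,(q,q)$ in turn. Each of these smaller sizes occurs at most once, and fewer than $q^2$ assets are left over. There are at most $N/(qs)+\log_2s$ sectors, and

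$$
\sum_B|B|/\sqrt{s_B}\le N/\sqrt s+3q\sqrt s. \tag{12}
$$

4.4. *The upper bound in Theorem 2(a).* Let $m\le n$, $h=\frac23\log n$ and $c=c(h)$. By the prime number theorem, there are primes

$$
q_1\sim\frac{\gamma\kappa c}{\tau\sqrt h}\asymp\frac{n^{1/3}}{(\log n)^{1/6}} .
$$

Let $q_2$ be the power of two in $(q_1/2,q_1]$. Select $\lfloor(m-1)/(1+2/q_2)\rfloor$ assets, and form from them as many Type I $(q_1,q_1^2)$-sectors as possible. Fewer than $q_1^3$ selected assets remain, and we apply the $(q_2,q_2^2)$-packing to them. Every asset not yet in a sector goes into $F$. The total number of crashes is at most $m$.

We have $\vartheta(q_1)\sim\sqrt h$, $\bar\eta\sim q_1\sqrt h$ and $J=O(\log n)$. Since $q_1^3=o(n)$, (12) gives

$$
\sum_{B\ne F}\frac{|B|}{\sqrt{s_B}}\le\frac n{q_1}+O(q_1^2)=(1+o(1))\frac n{q_1}.
$$

Also $|F|\le n-m+O(n/q_1)=n-m+o(c^2)$. By (11),

$$
\mathbb EQ\le\frac{\tau^2(n-m)}{2\gamma\sigma^2}+\frac{\tau n\sqrt h}{bq_1}+\frac{\tau^2hq_1^2}{2\gamma\kappa}+o(c^2).
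$$

By (3), the second and third terms are asymptotic to $\gamma\kappa c^2$ and $\gamma\kappa c^2/2$. This completes the proof of Theorem 2(a). ∎

4.5. *Between $n$ and $2n$ crashes.* We claim that

$$
\Gamma(n,n+k)\le C\big(n\log(2n/k)\big)^{2/3},\qquad 1\le k\le n. \tag{13}
$$

For $k\le n^{3/4}$, this follows from Theorem 2(a) and monotonicity.

For larger $k$, let $q$ be the power of two in $[4n/k,8n/k)$. Put $\vartheta=\vartheta(q)$, and let $s$ be a power of two within a factor of two of $(n/\vartheta)^{2/3}$. For large $n$ we have $q\le8n^{1/4}\le s$ and $qs\le n$. Apply the $(q,s)$-packing to all the assets, and let $F$ be what is left over. This uses at most $n(1+2/q)+1\le n+k$ crashes, and $|F|\le64\sqrt n$. By (11) and (12),

$$
\mathbb EQ\le C\big(\vartheta n/\sqrt s+\vartheta^2s\big)\le C(n\vartheta^2)^{2/3}.
$$

Since $\vartheta^2\asymp\log(2n/k)$, this proves (13).

## 5. A multisector economy with many crashes.

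We now prove the upper bound in Theorem 2(b). The estimate of half-space probabilities below follows an idea of Dyer, Füredi and McDiarmid (1992). For the use of $\varepsilon$-nets to place points inside a convex hull, see Naszódi (2019).

5.1. *Three tools.* Fix $p\in(0,1)$. Let $P_p$ be the law of a random subset of $B$ that contains each asset independently with probability $p$. Define $P_\pi$ in the same way for a vector $\pi$ of probabilities. We identify subsets with points of $\{0,1\}^B$. Constants in this section may depend on $p$.

The first tool is the $\varepsilon$-net theorem [Haussler and Welzl (1987), Blumer et al. (1989)]. For any probability measure on a finite subset of $\mathbb R^N$ and any $0<\delta\le1/2$, there are at most $CN\delta^{-1}\log(1/\delta)$ points of that subset such that every closed half-space of measure at least $\delta$ contains one of them. Here $C$ is absolute.

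The second is a change of measure. Suppose that $\eta^2/\log n\to\infty$ and $\max_i|\xi_i|\le4\sqrt{\log n}$, and set

$$
\pi_i=p(1+\xi_i/\eta),\qquad \ell=\log(dP_\pi/dP_p).
$$

Then $\pi_i\to p$ uniformly. A Taylor expansion in each coordinate gives, uniformly in $B$ and $\xi$,

$$
E_\pi\ell=(1+o(1))\frac{p|\xi_B|^2}{2(1-p)\eta^2},\qquad \operatorname{Var}_\pi\ell=O(|\xi_B|^2/\eta^2). \tag{14}
$$

The third is that, for such $\pi$, large $n$ and every $x\in\mathbb R^B$,

$$
P_\pi\big(x(A)\ge\pi'x\big)\ge c_p>0. \tag{15}
$$

To see this, let $x\ne0$. The centered variable $U=x(A)-\pi'x$ satisfies

$$
EU^4\le3(EU^2)^2+\sum_ix_i^4\le C_p(EU^2)^2 .
$$

Hölder's inequality gives $EU^+=\frac12E|U|\ge\frac12(EU^2/C_p)^{1/2}$. Also $(EU^+)^2\le EU^2\cdot P_\pi(U>0)$. So (15) holds with $c_p=1/(4C_p)$.

5.2. *The construction.* Let $h=1/(2L)$, $c=c(h)$ and $\eta=\gamma\kappa c/\tau$. The hypothesis on $L$ says that $\eta^2/\log n\to\infty$. Fix $\varepsilon\in(0,1/4)$ and put

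$$
N=2(1-3\varepsilon)(1-p)L\eta^2/p .
$$

Then $N\asymp n/c=o(n)$ and $N/\log n\to\infty$. Divide the assets into $\lfloor n/N\rfloor$ sectors of nearly equal size, so that $|B|\sim N$ uniformly.

In each sector, take as crashes a net for $P_p$ with $\delta=e^{-(1-\varepsilon)L}$. For large $n$, the total number of crashes is at most $CnLe^{(1-\varepsilon)L}\le m$.

Consider the event on which $\max_i|\xi_i|\le4\sqrt{\log n}$ and $|\xi_B|^2\le(1+\varepsilon/2)N$ for every sector. Its complement has probability $O(n^{-7})$. Since $Q\le|\mu|^2/(2\gamma\sigma^2)$ always, the complement contributes $o(1)$ to $\mathbb EQ$, by the Cauchy–Schwarz inequality.

On this event, (14) gives $E_\pi\ell\le(1-5\varepsilon/2)L$ for large $n$, and $\operatorname{Var}_\pi\ell=O(L)$. By Chebyshev's inequality, $P_\pi(\ell>(1-2\varepsilon)L)\to0$. Together with (15), this shows that for large $n$ and every $x\in\mathbb R^B$,

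$$
P_p\big(x(A)\ge\pi'x\big)\ge\tfrac12c_p\,e^{-(1-2\varepsilon)L}\ge\delta .
$$

Some crash $A$ of the sector therefore satisfies $x(A)\ge\pi'x$. For solvent $x$ it follows that $\sum_{i\in B}\pi_ix_i\le1$, that is,

$$
\xi_B'x\le\eta/p-\eta\,x(B).
$$

Sum over the sectors and apply Lemma 4 with $D=n\eta/(pN)$ and $e=0$. Using (3), we obtain

$$
\mathbb EQ\le\Big(\frac1{(1-3\varepsilon)(1-p)}+\frac12+o(1)\Big)\gamma\kappa c^2 .
$$

Letting $\varepsilon,p\downarrow0$ completes the proof of Theorem 2(b). ∎

## 6. The growth rate and the optimal portfolio.

6.1. *Proof of Theorem 1.* Theorem 2(a) holds along every sequence with $m\le n$. It therefore holds uniformly in that range, which gives the first case.

For the same reason, Proposition 1(i) gives $\varepsilon_1\in(0,1/4)$ such that $\Gamma\ge\Phi(2\log K)/2$ for large $n$ and $n<m\le(1+\varepsilon_1)n$. In that range $\log K\asymp\log(2n/(m-n))$, so this bound matches (13).

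Likewise, Theorem 2(b) gives constants $L_0\ge1$ and $\varepsilon_0>0$ such that, for large $n$,

$$
\Gamma(n,m)\asymp(n/L)^{2/3}\quad\text{when}\quad L_0\le L=\log(m/n)\le\varepsilon_0n/(\log n)^{3/2}. \tag{16}
$$

In this range $\log n=O((n/L)^{2/3})$.

For $(1+\varepsilon_1)n\le m\le e^{L_0}n$, monotonicity, (13) and (16) give $\Gamma\asymp n^{2/3}$, as required. Beyond the upper end of (16), we have $(n/L)^{2/3}=O(\log n)$, and monotonicity gives $\Gamma=O(\log n)$. The last assertion of Proposition 1 supplies the matching lower bound. ∎

6.2. *Proof of Theorem 3.* Fix $\varepsilon$, and let $\omega$ be the portfolio in (10). Since $m\ge n$, we have $\omega_0=0$ and $\Gamma_0=0$.

We first check that $\mathbb E|\omega|^2=\theta^2\mathbb E|X|^2+c^2/n$ is $o(c^2)$. In case (ii) of Proposition 1, we saw that $\theta^2\mathbb E|X|^2=O(c)$. In case (i), combine (6) and (9) with $\mathbb EG(\omega)\le\mathbb EQ=O(c^2)$. This gives $\theta\,\mathbb E\xi'X=O(c^2)$, and then (9) gives the claim.

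The function $G(\omega)+\frac\gamma2\omega'\Sigma\omega$ is concave, and $\omega^*$ maximizes $G$. Since $\mathbf 1'\omega=-c$, it follows that

$$
Q-G(\omega)\ge\frac\gamma2\Big(\sigma^2|\omega^*-\omega|^2+\kappa(\mathbf 1'\omega^*+c)^2\Big).
$$

By Theorem 2 and (10), the mean of the left side is at most $\big(2-2(1-\varepsilon)^{3/2}+o(1)\big)\gamma\kappa c^2$. Let $n\to\infty$ and then $\varepsilon\downarrow0$. ∎

## 7. Other utility functions and other jumps.

7.1. *Exponential utility.* The upper bounds so far rest on the solvency constraint. The same exponent arises when there is no such constraint.

With exponential utility and $r>0$, the vector $\omega$ records amounts invested. Let $\alpha>0$ be $r$ times the absolute risk aversion. By equation (98) of ACH, summed over sources, the objective is (2) with $\gamma$ replaced by $\alpha$ and with

$$
\varphi(x)=x+(e^{-\alpha x}-1)/\alpha .
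$$

Write $Q^{\exp}$ for its maximum.

The relevant example has a single Poisson clock of fixed rate $\lambda\in(0,\Lambda]$. When the clock rings, each asset independently loses the fraction $b$ with probability $p$. This is a crash structure with one source of intensity $\lambda P_p(A)$ for each subset $A$. At $p=1$ it is the one-sector economy of ACH, where the gain is linear in $n$.

THEOREM 4. *Let $c=\alpha^{-1}\big(\tau^2n/(2\kappa^2b)\big)^{1/3}$. Under Assumptions 1 and 2, the infimum of $\mathbb EQ^{\exp}$ over crash structures with any number of sources is asymptotic to $\frac32\alpha\kappa c^2$. In the single-clock market with fixed $p\in(0,1)$,*

$$
\frac32-o(1)\le\frac{\mathbb EQ^{\exp}}{\alpha\kappa c^2}\le\frac1{1-p}+\frac12+o(1).
$$

PROOF. For any crash structure, take $\omega=\theta\xi^\perp-(c/n)\mathbf 1$. Here $\xi^\perp$ is the projection of $\xi$ onto $\mathbf 1^\perp$, and $\theta=\sqrt{2c/(\alpha bn)}$. For $0<z\le1$,

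$$
\mathbb Ee^{\alpha za_l'\omega}\le\exp\Big(\frac{\alpha zc}{n}\Big(\frac{z|a_l|^2}b-\mathbf 1'a_l\Big)\Big)\le1 .
$$

The expected jump term is therefore at most $\Lambda c$. Since $\tau\theta n=2\alpha\kappa c^2$ and $n\theta^2=O(c)$, we get $\mathbb EG(\omega)\ge\frac32\alpha\kappa c^2-O(c)$.

In the single-clock market,

$$
G(\omega)\le(\bar\mu+\lambda bp)\mathbf 1'\omega+\tau\xi'\omega-\frac{\alpha\kappa}2(\mathbf 1'\omega)^2+\frac\lambda\alpha-\frac\lambda\alpha E_pe^{\alpha b\,\omega(A)} .
$$

Let $\eta=\alpha\kappa c/\tau$, and define $\pi$ and $\ell$ as in Section 5.1, with $B$ the whole market. Fix $\varepsilon>0$. As in Section 5.2, we may restrict to the event on which $\max_i|\xi_i|\le4\sqrt{\log n}$ and $|\xi|^2\le(1+\varepsilon)n$.

Jensen's inequality under $P_\pi$ gives

$$
E_pe^{\alpha b\,\omega(A)}\ge\exp(\alpha b\,\pi'\omega-E_\pi\ell).
$$

Now use $e^y\ge k(y-\log k)$ with $k=\tau\eta/(\lambda bp)$. The term $\tau\xi'\omega$ cancels, and maximizing over $\mathbf 1'\omega$ yields

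$$
Q^{\exp}\le\frac{(\tau\eta-\bar\mu-\lambda bp)^2}{2\alpha\kappa}+\frac\lambda\alpha+\frac{\tau\eta}{\alpha bp}\big(E_\pi\ell+\log k\big).
$$

The first term is asymptotic to $\alpha\kappa c^2/2$. By (14), the last is at most $(1+\varepsilon+o(1))\alpha\kappa c^2/(1-p)$. Letting $\varepsilon\downarrow0$ proves the upper bound for fixed $p$. Letting $p\downarrow0$ then identifies the infimum. ∎

For power utility, the same market has $\mathbb EQ\asymp\log n$. Indeed, solvency gives $\sum_ix_i^+\le1$, and hence $\xi'x\le(2-\mathbf 1'x)\max_i|\xi_i|$. Lemma 4 and Proposition 1 now apply.

7.2. *Jumps of both signs.* Return to power utility. The short index position protects the investor only because all jumps go down, and the exponent changes without that assumption.

PROPOSITION 2. *Allow each $\nu_l$ to be a measure on $[-1,1]$, with $\bar\lambda_l=\lambda_l\int|z|\,\nu_l(dz)<\infty$ in Assumption 1. Then the infimum of $\mathbb EQ$ over structures with $n$ sources has order $\sqrt n$.*

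PROOF. Apply Lemma 3 in $\mathbf 1^\perp$ to the $2n$ vectors $\pm v_l$, with $\beta=1/3$. Take $\omega=X/(2\sqrt n)$. Then $|a_l'\omega|\le1/2$, and $\mathbb E\xi'\omega\ge\sqrt n/8$ for large $n$. The expected Brownian cost is $O(1)$. Since $\varphi(x)\le Cx^2$ for $|x|\le1/2$, the expected jump cost is at most $Cn^{-1}\sum_l\bar\lambda_l|a_l|^2=O(1)$.

For the converse, use the binary expansion of $n$ to divide the assets into sectors $B=\mathbb F_2^j$ of distinct sizes. As sources in each sector, take $B$ and the kernels of its nonzero linear functionals, with $\nu=\delta_1+\delta_{-1}$. There are $n$ sources in all, and solvency requires $|x(A)|\le1$ for each. Every Walsh coefficient of $x_B$ equals $x(B)$ or $2x(A)-x(B)$, so Parseval's identity gives $|x_B|\le3$. Thus

$$
\mathbb EQ\le\frac3b\sum_B\mathbb E|\mu_B|=O(\sqrt n). \qquad∎
$$

**8. Conclusions.** Under our assumptions, the subspace orthogonal to the jumps delivers, to first order, everything that can be guaranteed as long as $n-m\gg(n\log n)^{2/3}$. Beyond that point, the guarantee comes from selling the index to insure long-short positions against crashes. This gives the exponent $2/3$ throughout the range of polynomially many sources, and our examples show that no strategy improves on it.

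Three questions are left open here.

1. When $m/n$ tends to a finite limit greater than one, we know that the order is $n^{2/3}$ but do not know the constant.
2. Our lower bounds use Gaussian dispersion. Other cross-sectional laws may change the logarithmic factors.
3. We have used one Brownian factor. When the number of factors grows with $n$, the cost of insurance changes, and the exponent may change with it.
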